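\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathfrak e}
\newcommand{\K}{\mathcal K}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Counting Locally Optimal Multi-Burn Orbital Transfers\\ Near a Nondegenerate Two-Impulse Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order conditions can certify that a multi-burn transfer is locally fuel-optimal. They do not tell how many other transfers with the same endpoints and the same number of revolutions are locally optimal too. In this paper, the local optima near a nondegenerate optimal two-impulse transfer are counted according to the number of burns into which they split the second impulse. The thrust $\eps$ tends to zero, and the number $N$ of revolutions satisfies $\eps N\to\infty$. For free final time, the count stays bounded if $N=O(\eps^{-6/5})$. It has order $\eps^3N^{5/2}$ if $\eps^{-6/5}\ll N\ll\eps^{-2}$, with a leading coefficient expressed by the Hurwitz zeta function, and it is asymptotic to $N$ if $N\gg\eps^{-2}$. In the middle range, a lower bound of the same order holds for suitable fixed flight times, provided the orbital period varies during the transfer. The nondegeneracy assumptions are verified for an open set of coplanar transfers of Hohmann type. This disproves the hypothesis of Taheri and Junkins that there is only one minimum-fuel extremal for each number of revolutions.
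\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$F$, $S$ &=& norm of the primer vector and switching function\\
$k_2$ &=& number of burns replacing the second impulse\\
$N$ &=& number of revolutions\\
$\mathcal N$ &=& number of values of $k_2$ taken by local optima\\
$P=(p,p_s)$, $p_t$ &=& costates\\
$s$ &=& characteristic velocity spent\\
$x$, $\theta$, $\Pi$ &=& osculating orbit, azimuth, and orbital period\\
$\eps$ &=& maximum thrust divided by initial mass\\
$\vec f$ &=& Hamiltonian vector field of a function $f$\\
$\sqrt u$ &=& square root of $u_+=\max(u,0)$\\
$u\asymp v$ &=& $u/v$ lies between two positive constants
\end{tabular}

\section{Introduction}

A low-thrust spacecraft saves fuel by dividing each impulse of an optimal impulsive transfer \cite{Lawden,Marec} into short burns on successive revolutions. Robbins \cite{Robbins} estimated the loss caused by the finite length of a burn, and multi-burn transfers were computed by Redding and Breakwell \cite{Redding} and by Oberle and Taubert \cite{Oberle}. Since further division saves more fuel, one prescribes the number of revolutions or of burns when the final time is free. Chen \cite{Chen} formulated sufficient conditions for the strong-local optimality of such free-time transfers, building on the no-fold conditions of \cite{Noble,CCC}. Necessary and sufficient second-order conditions for general piecewise regular extremals were recently given by Agrachev and Motta \cite{AM}.

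These conditions examine one extremal at a time. Their value as evidence of global optimality depends on how many local optima there are. In the impulsive model, Saloglu and Taheri \cite{Saloglu} described infinite families of transfers of equal cost. For bounded thrust, Taheri and Junkins \cite{TJ} adopted the following hypothesis on the basis of extensive computations: in an inverse-square field, once the boundary conditions and the flight time are fixed, there is only one minimum-fuel extremal for each number of revolutions. Global optimization would then be a search over a single integer. We know of no earlier asymptotic count of the local optima with a prescribed number of revolutions.

The present paper gives such a count near a nondegenerate optimal two-impulse transfer, for $\eps\to0$ and $\eps N\to\infty$. Let $\mathcal N$ be the number of different values taken, over the nearby free-time local optima, by the number of burns that replace the second impulse. We prove that
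\[
\mathcal N=O(1)\ \text{ if }N=O(\eps^{-6/5}),\qquad
\mathcal N\asymp\eps^3N^{5/2}\ \text{ if }\eps^{-6/5}\ll N\ll\eps^{-2},\qquad
\mathcal N\sim N\ \text{ if }N\gg\eps^{-2},
\]
and we find the leading coefficient in the middle range. The borderline $N\asymp\eps^{-2}$ is not treated. If the period varies during the transfer, the lower bound in the middle range also holds for suitable fixed flight times. Hence the hypothesis of \cite{TJ} is false.

The exponent $6/5$ arises as follows. Burns of the first kind give way to burns of the second kind during $M\asymp(\eps^2N)^{-1}$ revolutions. The averaged dynamics (see, e.g., \cite{Geffroy}) conserves a quantity that determines the sizes of the burns. In the true dynamics, burns appear and disappear according to a square-root law, and this quantity changes by a relative amount of order $M^{-3/2}$. The sign of the change depends on a phase. Moving the changeover by $j$ revolutions requires a relative change of order $j/N$, so the changeover can lock in about $NM^{-3/2}$ positions. Phase-dependent jumps of adiabatic invariants are known from separatrix crossing \cite{Cary} and from systems with impacts \cite{GN}, and the locking resembles the Peierls--Nabarro pinning of a dislocation. No result from those theories is used here.

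Sect.~\ref{SE:problem} states the problem and the assumptions. Sect.~\ref{SE:extremals} describes the extremals near the impulsive transfer, and the local optima are constructed and counted in Sect.~\ref{SE:count}. In Sect.~\ref{SE:examples}, the assumptions are verified for transfers of Hohmann type.

\section{Optimal control problem}\label{SE:problem}

\subsection{Dynamics}

In dimension two or three, the spacecraft obeys
\[
\dot{\bs r}=\bs v,\qquad \dot{\bs v}=-\mu\bs r/|\bs r|^3+\bs u/m,\qquad \dot m=-\beta|\bs u|,\qquad |\bs u|\le\eps\,m(0),
\]
where $\mu,\beta>0$ are fixed. Put $s=\int|\bs u|/m\,dt$. Then $m=m(0)e^{-\beta s}$, so minimizing fuel means minimizing the final value of $s$, which we call the cost.

We consider elliptic orbits that turn counterclockwise about a fixed axis. The osculating orbit $x$ and the azimuth $\theta$ of $\bs r$ about this axis are analytic coordinates on phase space. Let $\tau(x,\theta)=dt/d\theta$ and $G(x,\theta)=\partial x/\partial\bs v$. With throttle $\rho\in[0,1]$ and thrust direction $\omega$,
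\begin{equation}\label{EQ:dyn}
\frac{dx}{d\theta}=\eps\rho\tau e^{\beta s}G\omega,\qquad
\frac{ds}{d\theta}=\eps\rho\tau e^{\beta s},\qquad \frac{dt}{d\theta}=\tau .
\end{equation}
We allow $|\omega|\le1$. The velocity sets are then convex, so by Filippov's theorem \cite{Cesari} the trajectories with given initial data and with $x$ in a compact set form a compact family. All the optima found below have $|\omega|=1$.

\subsection{Fuel-optimal problem}

\begin{definition}
A transfer is a solution of Eq.~\eqref{EQ:dyn} on $[0,2\pi N]$ with $x(0)=x_0$, $s(0)=t(0)=0$ and $x(2\pi N)=x_f$. The flight time $t_f=t(2\pi N)$ is either free or fixed. A transfer is a strong-local optimum if no transfer whose state is uniformly close enough to its own has a smaller cost.
\end{definition}

\noindent Thus both endpoints $(\bs r,\bs v)$ and the number of revolutions are fixed, and the final mass is free.

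The Hamiltonian of the maximum principle is $\eps\rho\tau e^{\beta s}(pG\omega+p_s)+p_t\tau$. Here $p_t$ is constant and vanishes if $t_f$ is free, and $p_s(2\pi N)=-p^0\le0$. Put
\[
F=|pG|,\qquad S=\tau e^{\beta s}(F+p_s),\qquad P=(p,p_s),\qquad z=(x,s,P).
\]
Along an extremal, $\omega$ is the direction of the primer vector $pG$, while $\rho=1$ if $S>0$ and $\rho=0$ if $S<0$. On a coast, $pG$ is the Cartesian costate $p_v$, and $\dot p_v=-p_r$. Hence $pG$ cannot vanish on an interval of $\theta$ unless $p=0$.

The term $p_t\tau$ can be removed. Let $\mathcal T(x,\theta)=\int_0^\theta\tau(x,\theta')d\theta'$, with $\theta$ measured from the start of the current revolution. Take $p+p_t\partial_x\mathcal T$ as the new costate and denote it again by $p$. This change is canonical. It makes $F$ and $S$ depend on the parameter $p_t$, and it gives
\begin{equation}\label{EQ:ham}
\frac{dz}{d\theta}=\eps\rho\,\vec S(z,\theta)\ \text{ within a revolution},\qquad p\mapsto p-p_t\,d\Pi\ \text{ at its end}.
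\end{equation}

The following fact is classical; compare \cite[Lemma 2]{CCC}.

\begin{lemma}\label{LE:bracket}
For fixed $\theta$ and $F\ne0$, the flow of $\vec F$ is an impulse of constant direction, and it preserves the set $F_\theta=0$. Consequently $\vec S\,S_\theta=0$ wherever $S=S_\theta=0$ and $F\neq0$.
\end{lemma}
\begin{proof}
The Cartesian costate satisfies $p_r\bs v-\mu p_v\bs r/|\bs r|^3=-p_t$, and we have $F=|p_v|$ and $F_\theta=-\tau p_r\omega$. The flow adds a multiple of $\omega$ to $\bs v$. It fixes $\bs r$, $p_v$, and the components of $p_r$ tangent to the section $\theta=\mathrm{const}$. The remaining component of $p_r$ is determined by the above relation, so it is also fixed when $p_r\omega=0$. Finally, on $S=0$ the field $\vec S$ is parallel to the Hamiltonian field of $F+p_s$.
\end{proof}

\subsection{Reference transfer}

Let $\bar x:[0,s_2]\to\{\text{orbits}\}$ be a two-impulse transfer from $x_0$ to $x_f$. This means that $d\bar x/ds=G(\bar x,\theta_j)\omega_j$ on leg $j$, with constant unit vectors $\omega_j$. The legs are $[0,s_1]$ and $[s_1,s_2]$, where $0<s_1<s_2$. We take $0<\theta_1<\theta_2<2\pi$. A \emph{relaxed path} is a solution of $dx/ds=\int G(x,\theta)\omega\,d\mathfrak m_s$, where the $\mathfrak m_s$ are probability measures in $(\theta,\omega)$.

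\begin{assumption}\label{AS:1}
In some compact neighbourhood $\K$ of the curve $\bar x$, the reference transfer, with its Dirac measures, is the only relaxed path from $x_0$ to $x_f$ of cost at most $s_2$.
\end{assumption}

\begin{assumption}\label{AS:2}
There is a continuous costate $\bar p(s)$ that satisfies, on leg $j$,
\begin{equation}\label{EQ:adj}
\frac{dp}{ds}=-\partial_x\big(pG(\bar x,\theta_j)\omega_j\big),\qquad pG(\bar x,\theta_j)=\omega_j^T,\qquad pG_\theta(\bar x,\theta_j)\omega_j=0 .
\end{equation}
Along $(\bar x,\bar p)$, one has $F_{\theta\theta}<0$ if $s$ is in leg $j$ and $\theta=\theta_j$, and $F<1$ at all other $(s,\theta)$. If $f_j(x,p)$ denotes the local maximum of $F$ near $\theta_j$, then $\vec f_1f_2>0$ at the junction $s=s_1$.
\end{assumption}

\begin{assumption}\label{AS:3}
For $p_0$ near $\bar p(0)$ with $f_1(x_0,p_0)=1$, follow $\vec f_1$ until $f_2=1$, and then follow $\vec f_2$ until the total cost is $s$. The resulting map $(p_0,s)\mapsto x$ is nonsingular at $(\bar p(0),s_2)$.
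\end{assumption}

In words, the optimum is isolated, Lawden's conditions hold strictly, and the endpoints are not conjugate. These assumptions are in force until Sect.~\ref{SE:examples}. They imply that $\bar p$ is the only solution of Eq.~\eqref{EQ:adj}. Indeed, those equations are affine in $p$, and a line of solutions would lie in the kernel of the map in Assumption~\ref{AS:3}.

Write $\bar z(s)=(\bar x,s,\bar p,-1)$. Fix small disjoint closed intervals $W_j\subset(0,2\pi)$ around $\theta_j$, called \emph{windows}. For a transfer, let $k_2$ be the number of revolutions with thrust in $W_2$. On leg $j$, put $\Omega_j=(-F_{\theta\theta})^{1/2}/\tau$ at $\theta_j$, and define
\begin{equation}\label{EQ:const}
c_j=2\Big(\frac{e^{\beta s}}{\Omega_j}\Big)^{2/3},\quad
\sigma_j=\int_{\text{leg }j}\frac{ds}{c_j},\quad
\sigma=\sigma_1+\sigma_2,\quad \alpha=\frac{\sigma_1}{\sigma},\quad
\kappa=c_1c_2\,\vec f_1f_2\big|_{s=s_1}.
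\end{equation}
All limits are taken along sequences with $\eps\to0$ and $\eps N\to\infty$, and we pass freely to subsequences.

\section{Multi-burn extremals near the reference transfer}\label{SE:extremals}

\subsection{Convergence to the reference transfer}

\begin{lemma}\label{LE:comp}
Let $k/N\to u\in(0,1)$. There are transfers in $\K$ of cost $s_2+o(1)$ that thrust only in $W_1$ during the first $k$ revolutions and only in $W_2$ afterwards.
\end{lemma}
\begin{proof}
Spread impulse $j$ over a fixed fraction of the revolutions, using burns of direction $\omega_j$ and length $O(1/\eps N)$ around $\theta_j$. By Gronwall's inequality, $x(s)=\bar x(s)+o(1)$. Keep another fixed fraction of the revolutions for a final correction. The matrix $\int_{W_2}\tau GG^Td\theta$ is invertible. By the inverse function theorem, one passage through $W_2$ can therefore produce any displacement up to a fixed multiple of $\eps$, at a cost bounded by a multiple of that displacement. Since $\eps N\to\infty$, the remaining error is removed at cost $o(1)$.
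\end{proof}

A \emph{perturbed extremal} is a transfer with a costate as above, except that $p_s$ may jump once, at the end of a revolution. We require this jump and $Np_t$ to be $p^0\cdot o(1)$. Free-time extremals are a special case.

\begin{lemma}\label{LE:conv}
Transfers in $\K$ of cost at most $s_2+o(1)$, parameterized by $s$, converge uniformly to $\bar x$. If they are perturbed extremals, then eventually $p^0>0$, and with the normalization $p^0=1$ the curves $z$ converge uniformly to $\bar z$.
\end{lemma}
\begin{proof}
Weak compactness of measures and Assumption~\ref{AS:1} give the first claim. They also show that the distribution of $(\theta,\omega)$ converges to that of the reference transfer.

Normalize $|P|=1$ at the final point. Since $|dP/ds|=O(|P|+|p_t|)$ and the jumps total $o(1)$, we have $|P|\asymp1$, and $P$ converges uniformly along a subsequence. We claim that the Lipschitz function $I(z)=\int_0^{2\pi}S(z,\theta)_+d\theta$ tends to zero uniformly along the extremals.

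Within a revolution, $z$ moves by $O(\eps)$. Some revolution costs $O(1/N)=o(\eps)$. In that revolution $S\le0$ outside a set of measure $o(1)$, so $I=o(1)$ there. Now fix a small $\iota>0$ and consider the compact set where $x\in\K$, $s$ is bounded, $|P|\asymp1$ and $\iota\le I\le3\iota$. On this set $p_s$ is negative and bounded away from zero, because $\int|pG|d\theta$ is a norm. Moreover $F^2-p_s^2$ is analytic in $\theta$ and not identically zero. Hence $I$ is $C^1$ near this set, and the measure of $\{\theta:|S|=O(\eps)\}$ tends to zero uniformly on it. A revolution starting in this set therefore moves $z$ by $\eps\vec I+o(\eps)$ and changes $I$ by $o(\eps)$. It also has cost $\asymp\eps$, so there are only $O(1/\eps)$ such revolutions. Thus $I$ cannot cross $[\iota,2\iota]$ in either direction, which proves the claim.

In the limit, $F+p_s\le0$ for all $\theta$. Since thrust occurs only where $F+p_s\ge0$, the limit satisfies $pG=-p_s\omega_j^T$ and $F_\theta=0$ at $\theta_j$ on leg $j$. The costate equations then show that $p_s$ is a negative constant and that $-p/p_s$ solves Eq.~\eqref{EQ:adj}. Hence $-p/p_s=\bar p$.
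\end{proof}

\subsection{A single burn}

Let $z$ be near leg $j$ of $\bar z$. The Morse lemma gives $S=S_{\max}(z)-y^2$ on $W_j$, with $y$ analytic and $y_\theta>0$. For $S_{\max}>0$, the integral of $S_+$ over $W_j$ is thus $S_{\max}^{3/2}$ times a positive analytic function of $z$. We can therefore define an analytic function $\eta_j(z)$, a positive multiple of $S_{\max}$, by
\begin{equation}\label{EQ:eta}
\int_{W_j}S_+\,d\theta=g(\eta_j),\qquad g(u)=\tfrac23u_+^{3/2}.
\end{equation}
For $p_t=0$, the function $\eta_j$ is homogeneous of degree $2/3$ in $P$. Approximating $F$ by a parabola shows that $\eta_j/(f_j+p_s)$ equals $c_j$ on leg $j$. In particular $\partial_{p_s}\eta_j=c_j$ there, and $\vec\eta_j$ runs through leg $j$ in time $\sigma_j$. The function $\kappa(z)=\vec\eta_1\eta_2=-\vec\eta_2\eta_1$ equals $\kappa$ at the junction. We extend $\eta_j$ as a smooth negative function along the rest of $\bar z$.

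An extremal close to $\bar z$ has $S<0$ outside the windows. Along it, $dS/d\theta=S_\theta$ and $d^2S/d\theta^2=S_{\theta\theta}+O(\eps)$, so $S$ is strictly concave in any window where it comes near zero. A passage through $W_j$ therefore contains exactly one burn if $\eta_j>0$ on entry, and none otherwise. We call $b=\eps\sqrt{\eta_j}$ the \emph{size} of the burn.

\begin{lemma}\label{LE:burn}
Let $\eta_j(z)=w^2$ with $w>0$ small, so that $b=\eps w$. The burn takes $z$ to a point $z^+$ such that, uniformly,
\[
z^+=\exp(b\vec\eta_j)z+O(b^2w),\qquad \eta_j(z^+)=\eta_j(z)\big(1+O(b^2)\big).
\]
\end{lemma}
\begin{proof}
On the hypersurface $S=0$ we have $\eta_j=(qS_\theta)^2$ for a smooth function $q(z,\theta)>0$. At the start $\theta_-$ of the burn, $qS_\theta=w$. The differentials of $S$ and $S_\theta$ are independent where both functions vanish, so Lemma~\ref{LE:bracket} gives $\vec S\,S_\theta=A_0S+A_1S_\theta$ with smooth $A_0,A_1$. Substitute $\theta=\theta_-+w\xi$, $S=w^2U_0$ and $S_\theta=wU_1$. Along the burn,
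\[
\frac{dz}{d\xi}=b\vec S,\qquad \frac{dU_0}{d\xi}=U_1,\qquad
\frac{dU_1}{d\xi}=S_{\theta\theta}+b(wA_0U_0+A_1U_1),
\]
with $U_0(0)=0$ and $U_1(0)=1/q$.

Regard $b$ and the point $(z,\theta_-)\in\{S=0\}$ as independent parameters, and allow $b$ and $w$ to have either sign. The system is smooth in these parameters. For $b=w=0$, the function $U_0$ is a concave parabola with a simple positive zero. Hence the exit point $z^+$ and the exit value $\varrho$ of $-qU_1$ are smooth in the parameters, and $\eta_j(z^+)=\varrho^2\eta_j(z)$.

For fixed $w\ne0$, first-order perturbation theory in $\eps$ and the derivative of Eq.~\eqref{EQ:eta} give $z^+=z+b\vec\eta_j+O(b^2)$, whence $\varrho=1+O(b^2)$. These are identities between Taylor coefficients at $b=0$. They extend to $w=0$ by continuity, so the estimates are uniform. This proves the second formula.

Now write $z^+=\exp(b\vec\eta_j)z+b^2\Gamma(z,\theta_-)+O(b^3)$. Starting from the exit point with $(w,b)$ replaced by $(-\varrho w,-\varrho b)$ retraces the burn. Comparing the terms in $b^2$ gives $\Gamma(z,\theta_-)+\Gamma(z,\theta_+)=0$, where $\theta_+=\theta_-+O(w)$ is the other zero of $S(z,\cdot)$. Thus $\Gamma=O(w)$. Since $b\le w$ for an actual burn, the first formula follows.
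\end{proof}

\subsection{The averaged extremal}

Let $\mathcal C$ be the arc of the curve $g(X)+g(Y)=2/3$ from $(1,-1)$ to $(-1,1)$. Given a small number $E$, build a trajectory in three pieces. First follow $\vec\eta_1$ from $(x_0,0,P)$ until $\eta_2=-E$. Next solve
\begin{equation}\label{EQ:corner}
dz=\frac{E}{\kappa(z)}\big(\vec\eta_1\,dY-\vec\eta_2\,dX\big)
\end{equation}
along $\mathcal C$. Finally follow $\vec\eta_2$ for a time $\sigma'$. Throughout, $p_t=0$. Impose the shooting equations
\begin{equation}\label{EQ:shoot}
\eta_1(\text{start})=E,\qquad x(\text{end})=x_f,\qquad p_s(\text{end})=-1 .
\end{equation}
They are smooth in $(P,\sigma',E)$, including at $E=0$, where $\bar z$ solves them. On $\eta_j=0$, the flow of $\vec\eta_j$ is a reparameterization of that of $f_j+p_s$ and conserves $p_s$. By Assumption~\ref{AS:3}, the Jacobian in $(P,\sigma')$ is therefore invertible, and there is a solution $z^*$ depending smoothly on $E$.

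For $E>0$ put $X=\eta_1/E$ and $Y=\eta_2/E$; on $z^*$ this agrees with Eq.~\eqref{EQ:corner}. Put also
\[
\nu=\eps\sqrt E,\qquad h(z)=\eps\kappa(z)/\sqrt E,\qquad h=\eps\kappa/\sqrt E .
\]
Parameterize $z^*$ by a real number of revolutions $n$ through $dz/dn=\nu(\sqrt X\vec\eta_1+\sqrt Y\vec\eta_2)$. Its total length is $(\sigma+O(E))/\nu$, with a numerator smooth in $E$. We fix $E$ as the unique small value for which this length is $N$. Let $[n_-^*,n_+^*]$ be the interval on which $X,Y\ge0$, and define
\begin{equation}\label{EQ:M}
M=n_+^*-n_-^*,\qquad T^*=\int_0^N\Pi(x^*(n))\,dn .
\end{equation}
Then
\begin{equation}\label{EQ:scales}
\nu\sim\frac{\sigma}{N},\qquad E\sim\Big(\frac{\sigma}{\eps N}\Big)^2,\qquad h\sim\frac{\kappa}{\sigma}\eps^2N,\qquad Eh=\kappa\nu,\qquad M\asymp\frac1h .
\end{equation}

Let $Z$ be the $1$-periodic function equal to the Hurwitz zeta value $\zeta(-\frac12,\varphi)$ for $0<\varphi\le1$, and set
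\begin{equation}\label{EQ:D}
D(\varphi)=Z(\varphi+M-\tfrac12)-Z(-\varphi),\qquad A(M)=\max_\varphi|D(\varphi)| .
\end{equation}
Since $\zeta(-\frac12,\varphi)=\sqrt\varphi+\zeta(-\frac12,\varphi+1)$, the function $Z$ is continuous. Its left derivative is finite everywhere, while its right derivative is infinite at the integers. Hence $D$ never vanishes identically. Being continuous and periodic, $A$ lies between two positive constants. As $D(\frac12-M-\varphi)=-D(\varphi)$, the range of $D$ is $[-A(M),A(M)]$.

\subsection{The changeover between the two kinds of burn}\label{SE:change}

In this subsection $\eps^2N\to0$, so that $h\to0$. We consider perturbed extremals in $\K$ of cost at most $s_2+o(1)$, normalized by $p^0=1$. We write $p_t=-\gamma\nu E$, and we let $p_s$ jump by $\lambda E$ at the end of revolution $k$, where $k/N\to\alpha$. There are two cases.
\begin{itemize}
\item $Nh^{3/2}$ is bounded. Then we assume $\gamma=\lambda=0$, and $\err$ denotes any term $O(1/N)$.
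\item $Nh^{3/2}\to\infty$. Then we assume $\gamma,\lambda=O(h^{3/2})$, and $\err$ denotes any term $o(h^{3/2})$.
\end{itemize}
Put $h_*=h^{3/2}+1/N$, which is $o(h)$. A subscript $n$ refers to the point reached after $n$ revolutions, jumps included. Define
\[
Q=g(X)+g(Y)+\tfrac12h(z)\sqrt X\sqrt Y,\qquad \delta_n=Q(z_n)-\tfrac23 .
\]
The last term of $Q$ is the usual first correction to the energy of a splitting scheme \cite{HLW}. Let $\chi$ be the indicator function of $[\alpha,1]$.

\begin{lemma}\label{LE:jump}
We have $\delta_0\to0$ and $\delta_n=\delta_0+O(h_*)$. There are real numbers $n_\pm=\alpha N+o(N)$ such that
\begin{equation}\label{EQ:phase}
Y_n=h\big(n-n_-+o(1)\big)\ \text{ if }n-n_-=O(1),\qquad
X_n=h\big(n_+-n+o(1)\big)\ \text{ if }n-n_+=O(1).
\end{equation}
For all but $o(N)$ values of $n$,
\begin{equation}\label{EQ:jump}
\delta_n=\delta_0+\gamma\big(\Pi(x_n)-\Pi(x_0)\big)+(J+\ell)\chi(n/N)+\err,\qquad
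J=h^{3/2}\big(Z(n_+)-Z(-n_-)\big).
\end{equation}
Here $\ell$ is $\lambda$ times a factor lying between two positive constants that depend only on the reference transfer.
\end{lemma}
\begin{proof}
\emph{One revolution.} Consider first a run of consecutive revolutions on which $\max(X,Y)\asymp1$. Near the junction, Lemma~\ref{LE:burn} shows that a revolution, before the jumps, takes $(X,Y)$ to
\begin{equation}\label{EQ:map}
Y'=Y+h(z)\sqrt X+O(h/N),\qquad X'=X-h(z)\sqrt{Y'}+O(h/N).
\end{equation}
The jumps move $X$ and $Y$ by $o(h)$, so $Y-X$ increases by $\asymp h$ in each such revolution. Call a revolution \emph{mixed} if $\min(X,Y)\ge-Ch$ at its start, with $C$ large. Mixed revolutions occur only near the junction, so there are $O(1/h)$ of them. Every other revolution has a single burn, which changes $Q$ by $O(N^{-2})$.

Introduce the error of the trapezoidal rule,
\[
R(u,v)=g(v)-g(u)-\tfrac12(v-u)(\sqrt u+\sqrt v).
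\]
It vanishes for $u,v\le0$ and equals $(\sqrt v-\sqrt u)^3/6$ for $u,v\ge0$. In all cases it is $O(|v-u|^3\max(|u|,|v|)^{-3/2})$. Since $h(z)$ changes by $O(h/N)$ in a revolution, Eq.~\eqref{EQ:map} gives, for a mixed revolution,
\begin{equation}\label{EQ:Q}
Q'-Q=R(Y,Y')+R(X,X')+O(h/N).
\end{equation}
While $Y$ is small, its increments are $\asymp h$. Hence the $i$-th nonzero term $R(Y,Y')$ is $O(h^{3/2}i^{-3/2})$. The same bound holds for $R(X,X')$, counted backwards. The $O$-terms of all revolutions total $O(1/N)$.

\emph{The jumps.} The jump of $p_s$ changes $g(X)+g(Y)$ by the integral $\ell$ of $\sqrt X\,\partial_{p_s}\eta_1+\sqrt Y\,\partial_{p_s}\eta_2$ over an interval of signed length $\lambda$. The jump of $p$ in Eq.~\eqref{EQ:ham} changes $\eta_j/E$ by $\gamma\nu\,\vec\eta_j\Pi+O(\gamma^2\nu^2)$. By Lemma~\ref{LE:burn}, it therefore changes $g(X)+g(Y)$ by $\gamma(\Pi(x_{n+1})-\Pi(x_n)+o(1/N))$. By H\"older continuity of the square root, all the jumps together change the last term of $Q$ by $O(h|\lambda|^{1/2}+(|\gamma|/N)^{1/2})=\err$. It follows that $Q$ varies by $O(h_*)$ on the run.

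\emph{The level.} A burn of size $b$ costs $(c_j+o(1))b$. Some revolution costs at least the mean, and some revolution costs at most the mean. While $\max(X,Y)$ is bounded above, it changes by $o(1)$ per revolution. Hence $\max(X_n,Y_n)\asymp1$ for some $n$. Since $Q\asymp\max(X,Y)^{3/2}$ on a run and $Q$ varies by $o(1)$ there, the run through this $n$ extends to the whole transfer. All but $o(N)$ revolutions have a single burn, of size $\nu(3Q/2)^{1/3}$. By Lemma~\ref{LE:conv}, the sizes of the burns in $W_j$ add up to $\sigma_j+o(1)$. As $N\nu\to\sigma$, we get $Q\to2/3$, and the mixed revolutions have $n/N\to\alpha$.

\emph{The sum of the errors.} Put $n_-=n-Y_n/h$ for the first $n$ with $Y_n>0$, and $n_+=n+X_n/h$ for the last $n$ with $X_n>0$. Then Eq.~\eqref{EQ:map} gives Eq.~\eqref{EQ:phase}. For $0<\varphi\le1$, the Euler--Maclaurin formula yields
\[
\sum_{i\in\mathbb Z}R(\varphi+i-1,\varphi+i)=\lim_{n\to\infty}\Big(g(\varphi+n)+\tfrac12\sqrt{\varphi+n}-\sum_{i=0}^n\sqrt{\varphi+i}\Big)=-Z(\varphi).
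\]
By the homogeneity of $R$ and dominated convergence, the terms $R$ in Eq.~\eqref{EQ:Q} add up to $J+o(h^{3/2})$. This proves Eq.~\eqref{EQ:jump}.
\end{proof}

The boundary conditions will now be imposed. Let $\psi(u)$ be the uniform limit of $\Pi(x^*(uN))$, which is continuous on $[0,1]$. A superscript $\circ$ means that the mean value has been subtracted, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,1)$.

\begin{proposition}\label{PR:balance}
The perturbed extremals of this subsection have cost $s_2+O(E)$. With $B=h^{3/2}D(n_-)+\ell$, they satisfy
\begin{align}
n_--n_-^*&=\tfrac N2\langle B\chi^\circ+\gamma\psi^\circ,\chi^\circ\rangle+N\err,\label{EQ:bal1}\\
t_f-T^*&=-\tfrac N2\langle B\chi^\circ+\gamma\psi^\circ,\psi^\circ\rangle+N\err.\label{EQ:bal2}
\end{align}
Moreover, if $s^*$ is the value of $s$ at $z^*(n_-^*)$ and $\Delta=c_1(s_1)\nu$, then
\begin{equation}\label{EQ:s}
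s(2\pi n)=s^*+\Delta\big(n-n_-+o(1)\big)\qquad\text{for }n-n_-=O(1).
\end{equation}
\end{proposition}
\begin{proof}
Put $\delta=|\delta_0|+h_*$, which tends to zero.

\emph{Step 1: the path.} Starting from $z_0$, follow the fields $\vec\eta_j$, with $p_t=0$, for the successive sizes of the burns, and omit the jumps. Call this curve $\tilde z$. By Lemma~\ref{LE:burn} and Gronwall's inequality, its distance from the extremal at the ends of the burns is
\[
O(N\nu^2\sqrt E+Eh^{3/2})=o(1/N).
\]
Near the junction, $\tilde z$ solves Eq.~\eqref{EQ:corner} along its own image in the $(X,Y)$-plane, which is a monotone staircase. Take the part of the staircase between $Y=-1$ and $X=-1$. Parameterize it and $\mathcal C$ on $[0,1]$, affinely in $Y-X$. By Lemma~\ref{LE:jump}, these two Lipschitz curves differ by $O(\delta+h)$, and their endpoints differ by $O(\delta)+o(h)$.

Subtract the integral forms of Eq.~\eqref{EQ:corner} along the two curves, with the same initial point, and integrate by parts. The two solutions differ by $O(E(\delta+h))$ throughout. The coefficients $\vec\eta_j/\kappa(z)$ have total variation $O(E)$, so the final points differ only by
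\[
O(E\delta)+o(Eh)+O\big(E^2(\delta+h)\big)=O(E\delta)+o(1/N).
\]
The parameters $(P,\sigma')$ of $\tilde z$ thus solve Eq.~\eqref{EQ:shoot} up to this error. By the inverse function theorem, $\tilde z$ and $z^*$ agree to within $O(E\delta)+o(1/N)$ on the initial and final parts, where a single field acts. In between, they agree as curves to within $O(E(\delta+h))$, which is $O(\delta)$.

\emph{Step 2: the length of the changeover.} Let $\bar X_n$ and $\bar Y_n$ be the means of the values at $n$ and $n+1$. By Eq.~\eqref{EQ:map},
\[
g(X_n)+g(\bar Y_n)=Q(z_n)+O(h_*),\qquad g(\bar X_n)+g(Y_{n+1})=Q(z_{n+1})+O(h_*).
\]
So $(X_n,\bar Y_n)$ and $(\bar X_n,Y_{n+1})$ lie within $O(\delta)$ of $\mathcal C$. Suppose $X_n\ge1/4$. To go from $Y_n$ to $Y_{n+1}$, the averaged extremal needs $\int dY/(h(z)\sqrt X)$ revolutions. On this part of $\mathcal C$, $X$ is a $C^{1,1/2}$ function of $Y$. The midpoint rule, Step 1 and Eq.~\eqref{EQ:map} show that the integral is $1+O(\delta)$. The same holds for going from $X_n$ to $X_{n+1}$ when $Y_n\ge1/4$. The jump of $p_s$ adds a single error $O(h^{1/2})$.

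Choose $n$ with $|X_n-Y_n|=O(h)$. Up to errors $O(\delta/h)+o(1)$, the averaged extremal needs $n+\frac12-n_-$ revolutions from $Y=0$ to $Y=\bar Y_n$, and $n_+-n$ revolutions from $X=X_n$ to $X=0$. Therefore
\begin{equation}\label{EQ:len}
n_+-n_-=M-\tfrac12+O(\delta/h)+o(1).
\end{equation}

\emph{Step 3: the number of revolutions.} Outside the changeover, a burn has size $\nu(1+\delta_n/2+O(\delta^2))$. Compare the flow times of $\tilde z$ and $z^*$ on the initial and final parts. By Step 1, up to errors $o(N\delta)+O(1)$,
\begin{equation}\label{EQ:times}
n_-+\tfrac12\sum_{n<n_-}\delta_n=n_-^*,\qquad N-n_++\tfrac12\sum_{n>n_+}\delta_n=N-n_+^* .
\end{equation}
Add these to Eq.~\eqref{EQ:len}. Since $1/h=o(N)$, we obtain $\sum_n\delta_n=o(N\delta)+O(1)$. As $\delta_n=\delta_0+O(h_*)$, it follows that $\delta=O(h_*)=o(h)$.

The error in Eq.~\eqref{EQ:len} is now $o(1)$, so $J=h^{3/2}D(n_-)+\err$. Also $\sum_n\delta_n=N\err$. Thus Eq.~\eqref{EQ:jump} becomes $\delta_n=(B\chi^\circ+\gamma\psi^\circ)(n/N)+\err$ for all but $o(N)$ values of $n$. Substitution in Eq.~\eqref{EQ:times} gives Eq.~\eqref{EQ:bal1}.

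\emph{Step 4: time and cost.} We have $t_f=\sum_n\Pi(x_n)+O(1)$. On the initial and final parts, $\sum_n b_n\Pi(x_n)$ is a Riemann sum for the integral of $\Pi$ along $\tilde z$, where $b_n$ is the size of the burn. By Step 1, it equals $\nu\int\Pi(x^*)dn+O(1/N)$. During the changeover, Steps 1 and 2 give $z_n=z^*(n-n_-+n_-^*)+O(1/N)$. Hence $t_f-T^*=-\frac12\sum_n\delta_n\Pi(x_n)+N\err$, which gives Eq.~\eqref{EQ:bal2}.

Just before the changeover, $z_n$ lies within $o(1/N)$ of the initial part of $z^*$. There $ds/d\eta_2=c_1(s_1)/\kappa+o(1)$, while $\eta_2(z_n)=\kappa\nu(n-n_-+o(1))$. This gives Eq.~\eqref{EQ:s} for $n\le n_--1$. Each of the next few revolutions adds $(1+o(1))\Delta$ to $s$, so the formula extends to all bounded $n-n_-$. Finally, the cost is within $o(1/N)$ of that of $z^*$, which is $s_2+O(E)$.
\end{proof}

\section{The number of local optima}\label{SE:count}

\begin{definition}
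Fix a sufficiently small $\varsigma>0$. We denote by $\mathcal N=\mathcal N(\eps,N)$ the number of values taken by $k_2$ on the free-time strong-local optima that stay in $\K$ and cost at most $s_2+\varsigma$.
\end{definition}

\subsection{The case $\eps^2N\to0$}

\begin{theorem}\label{TH:free}
Let Assumptions \ref{AS:1}--\ref{AS:3} hold, and let $\eps N\to\infty$ and $\eps^2N\to0$. If $\eps^3N^{5/2}$ is bounded, then $\mathcal N$ is bounded. If $\eps^3N^{5/2}\to\infty$, then
\[
\mathcal N\sim\alpha(1-\alpha)\Big(\frac\kappa\sigma\Big)^{3/2}A(M)\;\eps^3N^{5/2},
\]
with the quantities defined in Eqs.~\eqref{EQ:const}, \eqref{EQ:M} and \eqref{EQ:D}. Both statements remain true if extremals are counted in place of strong-local optima.
\end{theorem}

\begin{theorem}\label{TH:fixed}
Let Assumptions \ref{AS:1}--\ref{AS:3} hold, and suppose that the period is not constant along $\bar x$. Let $\eps^2N\to0$ and $\eps^3N^{5/2}\to\infty$, and fix a flight time $T=T^*+O(1)$. Then the fixed-time problem eventually has at least $c\,\eps^3N^{5/2}$ strong-local optima with pairwise different $k_2$. The constant $c>0$ depends only on the reference transfer and on $\mu,\beta$.
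\end{theorem}

\begin{proof}[Proof of Theorems \ref{TH:free} and \ref{TH:fixed}]
By Eq.~\eqref{EQ:scales}, $Nh^{3/2}\sim(\kappa/\sigma)^{3/2}\eps^3N^{5/2}$.

\emph{Upper bound.} If $\varsigma$, $\eps^2N$ and $1/\eps N$ are small enough, every free-time extremal in $\K$ of cost at most $s_2+\varsigma$ has cost at most $s_2+1/\eps N$. Otherwise, letting all three tend to zero would contradict the cost estimate in Proposition~\ref{PR:balance}. That proposition therefore applies to all the extremals being counted, with $\gamma=\ell=0$. Since $\langle\chi^\circ,\chi^\circ\rangle=\alpha(1-\alpha)$, it gives
\[
|n_--n_-^*|\le\tfrac12\alpha(1-\alpha)A(M)Nh^{3/2}+N\err .
\]
As $k_2=N-n_-+O(1)$, both upper bounds in Theorem~\ref{TH:free} follow.

\emph{A penalized problem.} Now let $Nh^{3/2}\to\infty$. Put
\[
\Theta=\tfrac12\alpha(1-\alpha)\quad\text{for free time},\qquad
\Theta=\tfrac12\Big(\alpha(1-\alpha)-\frac{\langle\chi^\circ,\psi^\circ\rangle^2}{\langle\psi^\circ,\psi^\circ\rangle}\Big)\quad\text{for fixed time}.
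\]
The second number is defined and positive, because $\psi$ is continuous and nonconstant whereas $\chi$ has a jump. We may assume that $M$ converges modulo $1$, and we let $D$ and $A$ denote the corresponding limits. Take integers $k$ such that
\begin{equation}\label{EQ:k}
\frac{k-n_-^*}{\Theta Nh^{3/2}}\to y\in(-A,A)\setminus\{D(0)\}.
\end{equation}
We shall construct a strong-local optimum with $k_2=N-k$.

There are $0<\varphi_1<\varphi_2<1$ with $D(\varphi_1)>y>D(\varphi_2)$. Indeed, if $y>D(0)$, take $\varphi_1$ at a maximum of $D$ and $\varphi_2$ near $1$. Otherwise take $\varphi_1$ near $0$ and $\varphi_2$ at a minimum. Put $\mathcal I=[s^*-\Delta\varphi_2,\,s^*-\Delta\varphi_1]$. Among all transfers in $\K$, whatever their flight time, minimize
\[
s(2\pi N)+\Lambda Eh^{3/2}\operatorname{dist}\big(s(2\pi k),\mathcal I\big)+\Lambda'\nu Eh^{3/2}|t_f-T| .
\]
Here $\Lambda$ is a large constant. We take $\Lambda'=0$ for free time, and a constant $\Lambda'$ much larger than $\Lambda$ for fixed time.

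A minimizer exists. Both penalties are $o(1)$ on the transfers of Lemma~\ref{LE:comp}, so its cost is at most $s_2+o(1)$. By Lemma~\ref{LE:conv}, it lies in the interior of $\K$. Write the penalties with slack variables and apply the maximum principle with intermediate constraints \cite{DK}. It gives the usual costate equations and maximum condition, with two additions. The jump of $p_s$ at $2\pi k$ is $p^0$ times a subgradient of the first penalty, and $-p_t$ is $p^0$ times a subgradient of the second. Thus Sect.~\ref{SE:change} applies, with $|\lambda|\le\Lambda h^{3/2}$ and $|\gamma|\le\Lambda'h^{3/2}$.

\emph{The penalties vanish.} In the fixed-time case, suppose that $t_f\ne T$. Then $\gamma=\Lambda'h^{3/2}\operatorname{sgn}(t_f-T)$. Since $|B|=O(\Lambda h^{3/2})$ and $\Lambda'$ is much larger than $\Lambda$, Eq.~\eqref{EQ:bal2} gives $t_f-T$ the opposite sign. Hence $t_f=T$, and Eq.~\eqref{EQ:bal2} can be used to eliminate $\gamma$ from Eq.~\eqref{EQ:bal1}. In both cases we obtain $n_--n_-^*=\Theta NB+N\err$, that is,
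\begin{equation}\label{EQ:force}
D(n_-)+\frac{\ell}{h^{3/2}}=y+\frac{n_--k}{\Theta Nh^{3/2}}+o(1).
\end{equation}

Suppose that $s(2\pi k)\ge\max\mathcal I$. Then $\ell\ge0$. By Eq.~\eqref{EQ:s} and the monotonicity of $s$, we have $n_-\le k+\varphi_1+o(1)$, so the right side of Eq.~\eqref{EQ:force} is at most $y+o(1)$. If $s(2\pi k)=\max\mathcal I$, then $n_-=k+\varphi_1+o(1)$, and the left side is at least $D(\varphi_1)+o(1)$. If $s(2\pi k)>\max\mathcal I$, then $\lambda=\Lambda h^{3/2}$, and the left side exceeds $A$ because $\Lambda$ is large. Both are impossible. The case $s(2\pi k)\le\min\mathcal I$ is excluded in the same way, using $\varphi_2$ and the reverse inequalities.

\emph{Conclusion.} Thus $s(2\pi k)$ lies in the interior of $\mathcal I$. Every admissible transfer close enough to the minimizer stays in $\K$ and pays no penalty, so the minimizer is a strong-local optimum of the original problem. By Eq.~\eqref{EQ:s}, $\varphi_1-o(1)\le n_--k\le\varphi_2+o(1)$. By Eq.~\eqref{EQ:phase} and the growth of $Y$, its burns in $W_2$ occur exactly in revolutions $k+1,\dots,N$.

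This holds for every sequence satisfying Eq.~\eqref{EQ:k}. By compactness, at least $(2\Theta A-o(1))Nh^{3/2}$ values of $k_2$ are attained, which proves both lower bounds.
\end{proof}

\subsection{The case $\eps^2N\to\infty$}

Here the changeover takes a single revolution, and nearly every division of the revolutions between the two impulses is locally optimal.

\begin{theorem}\label{TH:sat}
Let Assumptions \ref{AS:1}--\ref{AS:3} hold, and let $\eps\to0$ and $\eps^2N\to\infty$. If $k/N\to u\in(0,1)$, there is eventually a free-time strong-local optimum consisting of $k$ burns in $W_1$ followed by $N-k+1$ burns in $W_2$. Its cost is
\[
s_2+\frac{1+o(1)}{3\eps^2N^2}\Big(\frac{\sigma_1^3}{u^2}+\frac{\sigma_2^3}{(1-u)^2}\Big).
\]
In particular $\mathcal N\sim N$.
\end{theorem}
\begin{proof}
Call $W_1$ in revolutions $1,\dots,k$ and $W_2$ in revolutions $k,\dots,N$ \emph{allowed}, and call everything else \emph{forbidden}. Minimize the cost among the transfers in $\K$ that spend at most $N^{-5}$ on the forbidden set. By Lemmas \ref{LE:comp} and \ref{LE:conv}, a minimizer exists and converges to $\bar x$.

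The maximum principle holds with $F+p_s$ replaced on the forbidden set by $F+p_s-\lambda$, where $\lambda\ge0$ is the multiplier of the constraint. Wherever there is thrust, this quantity lies between $0$ and $O(|P|)$, so $|dP/ds|=O(|P|)$. The costate $P$ is not zero. Otherwise $\lambda>0$ and there would be no forbidden thrust, contrary to complementarity. After normalization, forbidden thrust thus moves $z$ by $O(N^{-5})$ in total.

Apply the proof of Lemma~\ref{LE:conv} separately to the two stretches of allowed windows, with $I=\int_{W_j}S_+d\theta$ on stretch $j$. Stretch $j$ converges to leg $j$, and the limiting costate again solves Eq.~\eqref{EQ:adj}. Hence $z\to\bar z$.

On stretch $j$, the sizes of the allowed burns are $o(1)$ and add up to $\sigma_j+o(1)$. By Lemma~\ref{LE:burn}, $\eta_j=(1+o(1))E_j$ throughout that stretch, where
\[
\sqrt{E_1}=\frac{\sigma_1}{\eps k},\qquad \sqrt{E_2}=\frac{\sigma_2}{\eps(N-k)} .
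\]
So every allowed window contains a burn, of size $\asymp1/N$. The last allowed burn in $W_1$ raises $\eta_2$ by $\asymp1/N$, to the value $(1+o(1))E_2=o(1/N)$. Before this burn, $\eta_2$ is therefore below a negative multiple of $1/N$. The same is true at all earlier points, since near the junction burns in $W_1$ only increase $\eta_2$, and forbidden thrust contributes $O(N^{-5})$. Likewise, $\eta_1<0$ after the first allowed burn in $W_2$.

Hence $S<0$ on the forbidden set, and there is no forbidden thrust. The amount spent on that set is a finite sum of increments of $s$, so it stays below $N^{-5}$ for all nearby transfers. The minimizer is therefore a strong-local optimum. Since $u$ is arbitrary and $k_2\le N$, we get $\mathcal N\sim N$.

It remains to compute the cost. Consider the trajectories that follow $\vec\eta_1$ at level $E_1$ for a time $\sigma_1'$, then $\vec\eta_2$ at level $E_2$ for a time $\sigma_2'$, and end with $x=x_f$ and $p_s=-1$. As for Eq.~\eqref{EQ:shoot}, they form a smooth family near $E_1=E_2=0$. The errors in Lemma~\ref{LE:burn} total $O(\eps E_1)$, so our optimum has the cost of this trajectory up to $o(E_1)$. By homogeneity, the action is
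\[
\int(p\,dx+p_s\,ds)-\sum_jE_j\sigma_j'=-\tfrac13\sum_jE_j\sigma_j' .
\]
At $E_1=E_2=0$, the first variation of the action equals the boundary term, which is minus the variation of the cost. The cost is thus $s_2+\frac13(\sigma_1E_1+\sigma_2E_2)+o(E_1)$.
\end{proof}

The cost formula agrees with the estimate of Robbins \cite{Robbins} for a single burn. Its coefficient is smallest at $u=\alpha$ and is unbounded on $(0,1)$. In this range, therefore, the excess of a local optimum over the impulsive cost can be larger by an arbitrary factor than that of another local optimum of the same problem.

\section{Examples}\label{SE:examples}

\subsection{Transfers of Hohmann type}

In this subsection the motion is planar. An orbit is described by its periapsis radius $a$, its apoapsis radius $b$, and its periapsis direction $\varpi$. The optimality of the following transfers is classical \cite{Marec}; what we need is their nondegeneracy.

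\begin{proposition}\label{PR:hohmann}
Let $x_0=(a_0,b_0,\varpi)$ and $x_f=(a_1,b_1,\varpi)$ be noncircular, with $b_0<b_1$ and $a_0<a_1\le9a_0$. Raise $b$ to $b_1$ by a tangential impulse at periapsis, and then raise $a$ to $a_1$ by a tangential impulse at apoapsis. This transfer satisfies Assumptions \ref{AS:1}--\ref{AS:3}, and the period increases along it.
\end{proposition}
\begin{proof}
Put $L=(\mu/2)^{1/2}(ab)^{-1/2}(a+b)^{-3/2}$. Differentiating the speeds at the apsides shows that a tangential impulse has $ds=aL\,db$ at periapsis and $ds=bL\,da$ at apoapsis. Moreover
\begin{equation}\label{EQ:L}
\partial_a(aL)-\partial_b(bL)=\frac{3(b-a)}{2(a+b)}L>0,\qquad \partial_a(aL)+\partial_b(bL)=-\frac L2 .
\end{equation}
A nonzero covector $p=p_a\,da+p_b\,db$ is a combination of the differentials of the energy and of the angular momentum, with coefficients $\lambda_1$ and $\lambda_2$. Along an orbit, $F^2=2\mu\lambda_1^2/|\bs r|+\lambda_2^2|\bs r|^2+\mathrm{const}$, which is strictly convex in $|\bs r|$. Hence $F$ attains its maximum only at apsides, with $F_{\theta\theta}<0$ there. Its values at the two apsides are $|p_b|/aL$ and $|p_a|/bL$.

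Define $\Phi(a,b)$ near the reference curve as follows. On the line $a+b=a_0+b_1$, it is a primitive of $aL\,db+bL\,da$. Below the line $\Phi_b=aL$, and above it $\Phi_a=bL$. Then $\Phi$ is $C^1$, and both equalities hold on the line. By Eq.~\eqref{EQ:L}, $|\Phi_a|<bL$ below the line and $\Phi_b<aL$ above it. On the second leg,
\[
\Phi_b+aL=2a_0L(a_0,b_1)-\tfrac12\int_{a_0}^aL(a',b_1)\,da'>0,
\]
because $L(a',b_1)<L(a_0,b_1)(a_0/a')^{1/2}$ and $a\le9a_0$.

Thus $d\Phi/ds\le1$ along every nearby relaxed path. Equality requires forward tangential impulses, at periapsis below the line and at apoapsis above it, and at one of the two on the line. Such impulses increase $a+b$ and fix $\varpi$. Since $\Phi(x_f)-\Phi(x_0)=s_2$, this proves Assumption~\ref{AS:1}. Take $\bar p=d\Phi$. The function $d\Phi(x)G(x,\theta)\omega$ is maximal at $(\bar x(s),\theta_j,\omega_j)$, and differentiating it gives Eq.~\eqref{EQ:adj}. The inequality $\vec f_1f_2>0$ is the first part of Eq.~\eqref{EQ:L}. This proves Assumption~\ref{AS:2}.

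For Assumption~\ref{AS:3}, let first $p_\varpi=0$. Then $\varpi$ is constant. On the first leg $p_a=\Phi_a+\mathrm{const}$, and the switch occurs when $p_a=bL$. By Eq.~\eqref{EQ:L}, the final $b$ has a nonzero derivative with respect to this constant. The final $a$ is then adjusted by $s$, which does not affect $b$.

By rotational symmetry, $p_\varpi$ is constant. Reversing the radial velocity shows that $f_j$ is even in $p_\varpi$. At an apsis, $\partial\varpi/\partial\bs v$ is radial and nonzero. Along the reference transfer we therefore have $f_j\ge(1+p_\varpi^2|\partial\varpi/\partial\bs v|^2)^{1/2}$, with equality at $p_\varpi=0$. The derivative of the final $\varpi$ with respect to $p_\varpi$ is $\sum_j\int\partial_{p_\varpi}^2f_j\,ds$, and it is positive. The Jacobian is thus triangular and nonsingular. Finally, the period increases with $a+b$.
\end{proof}

A planar extremal, with zero out-of-plane costates, is also an extremal of the spatial problem. Theorem~\ref{TH:fixed} and Proposition~\ref{PR:hohmann} therefore give rendezvous problems with arbitrarily many minimum-fuel extremals having the same endpoints, flight time and number of revolutions. This disproves the hypothesis of \cite{TJ}.

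\subsection{Neighbouring transfers}

\begin{proposition}
If a two-impulse transfer from $x_0$ to $x_f$ satisfies Assumptions \ref{AS:1}--\ref{AS:3}, then every sufficiently close pair of orbits is joined by a two-impulse transfer that satisfies them too.
\end{proposition}
\begin{proof}
Assumption~\ref{AS:3} and Lemma~\ref{LE:bracket} give a locally unique two-impulse extremal between the new orbits. By continuity and the transversality at the junction, it satisfies Assumptions \ref{AS:2} and \ref{AS:3}.

Take any cheapest relaxed path in $\K$ between the new orbits. As the perturbation tends to zero, it converges to $\bar x$. It therefore lies in the interior of $\K$ and satisfies the maximum principle with $\max_\theta F=1$. Its costate converges to the unique solution $\bar p$ of Eq.~\eqref{EQ:adj}. It thus follows a convex combination of those $\vec f_j$ for which $f_j=1$. Near the junction, $f_2-f_1$ increases strictly along any such combination, so there is exactly one switch. The path is therefore the extremal already found, and Assumption~\ref{AS:1} holds.
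\end{proof}

\section{Conclusions}

Near a nondegenerate optimal two-impulse transfer, and for $\eps\to0$ with $\eps N\to\infty$, prescribing the number of revolutions does not in general single out one local optimum. The number of locally optimal values of $k_2$ is bounded up to the scale $N\asymp\eps^{-6/5}$. It has order $\eps^3N^{5/2}$ for $\eps^{-6/5}\ll N\ll\eps^{-2}$, and it is asymptotic to $N$ for $N\gg\eps^{-2}$. In the last two ranges, a search for the best free-time transfer has to compare different divisions of the burns, since a local test cannot choose among them. The assumptions hold for an open set of coplanar transfers.

The optima constructed here have not been shown to be strict, and the upper bounds do not limit how many optima share one value of $k_2$. The borderline $\eps^2N\asymp1$ and reference transfers with more than two impulses remain open.

\end{document}
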